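\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{eg}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title[Controller-and-stopper games with Carath\'eodory coefficients]{On Controller-and-Stopper Games with Carath\'eodory Coefficients under Pathwise Uniqueness}
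\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the zero-sum game in which one player controls the drift and the possibly degenerate diffusion coefficient of a multi-dimensional SDE, and the other player stops it. Bayraktar and Huang characterized its value for coefficients that are Lipschitz in time and space. Here the coefficients are only measurable in time, continuous in the control, continuous in space uniformly in the control, and of linear growth. Assuming pathwise uniqueness for the state equation, we prove that the game has a value, which is the smallest viscosity solution of the associated obstacle problem, in the sense suited to measurable time dependence. It is the only solution, for all costs, if and only if relaxing the controls never increases the value of a control problem. This is the case when pathwise uniqueness extends to relaxed controls. For given costs and a compact control set, the Filippov--Roxin convexity condition also gives uniqueness. An example shows that pathwise uniqueness alone does not.
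\end{abstract}

\maketitle

\section{Introduction}
Two players act on a diffusion $X$ over a time interval $[t,T]$. The controller selects a process $\alpha$ which enters both the drift $b$ and the diffusion coefficient $\sigma$ of $X$. The stopper selects the time $\tau$ at which play ends, and her expected payment to the controller is
\begin{equation}\label{cost}
\E\left[\int_t^\tau e^{-\int_t^s c(r,X_r)dr}f(s,X_s,\alpha_s)\,ds+e^{-\int_t^\tau c(r,X_r)dr}g(X_\tau)\right].
\end{equation}
We ask how much regularity of $b$ and $\sigma$ is needed for this game to have a value, and for a PDE to determine that value.

Games of this type go back to Maitra \& Sudderth \cite{MS}. Karatzas \& Sudderth \cite{KS} treated diffusions on an interval. Hamad\`ene \& Lepeltier \cite{HL} and Karatzas \& Zamfirescu \cite{KZ} treated higher dimensions with a non-degenerate, uncontrolled $\sigma$. Bayraktar \& Huang \cite[Theorem 6.1]{BH} allowed $\sigma$ to be controlled and degenerate. They proved that the game has a value, and that this value is the unique viscosity solution of an obstacle problem for a Hamilton--Jacobi--Bellman (HJB) equation. Their game is set up for coefficients that are measurable in $t$ and Lipschitz in $x$. Their theorem needs more: $b$ and $\sigma$ must be Lipschitz in $(t,x)$, and $f$ uniformly continuous in $(t,x)$. They left the non-Markovian and non-Lipschitz cases open.

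The non-Markovian case has since received much attention. Nutz \& Zhang \cite{NZ} and Bayraktar \& Yao \cite{BY} obtained a value under assumptions of uniform continuity in the past trajectory, which they verified for classes of Lipschitz SDEs. Perninge \cite{P1,P2} obtained a value and an optimal feedback stopping rule for degenerate path-dependent SDEs with a compact control set. His coefficients are measurable in time and Lipschitz in the state. On the PDE side, Choukroun, Cosso \& Pham \cite{CCP} gave a BSDE representation, and Bayraktar \& Li \cite{BL} added jumps. Both keep the Lipschitz condition in the state, which is also the usual route to the structure condition of the comparison theorem in \cite{CIL}.

For HJB equations without an obstacle, measurable time dependence was introduced by Ishii \cite{I85}, and developed by Lions \& Perthame \cite{LP} and Nunziante \cite{Nu} under structure conditions in $x$. Costantini \& Kurtz \cite{CK} deduced uniqueness for martingale problems from comparison principles. The work closest to ours on rough dependence on $x$ is \cite{PCP,CPP}. Park, Criens \& Park \cite{PCP} identify the value of a maximization problem in weak form with the greatest subsolution, for upper semicontinuous sublinear Hamiltonians. Criens, Park \& Park \cite{CPP} prove an analogue for uniformly elliptic equations with measurable coefficients. They point out, in \cite[Remark 3.6]{CPP}, that the opposite extremal property requires an approximation property of the controlled dynamics. It is this opposite property that we establish for the game.

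In this paper, $b$, $\sigma$ and $f$ are measurable in $t$, continuous in the control, and continuous in $x$ uniformly in the control. No modulus of continuity is prescribed. We keep the growth and sign conditions of \cite{BH}, and assume that the state equation has pathwise uniqueness for every control. Our main result, Theorem~\ref{thm:main}, says the following.
\begin{itemize}
\item The game has a value, and the value is the smallest viscosity solution of the obstacle problem.
\item The value is the only viscosity solution, for all costs, if and only if ordinary and relaxed controls give the same value in every control problem with a bounded running reward.
\item This criterion holds if pathwise uniqueness extends to relaxed controls. For given costs, uniqueness also holds if the control set is compact and the Filippov--Roxin convexity condition is satisfied.
\end{itemize}
Viscosity solutions are understood in a sense that follows \cite{I85,LP,Nu}, and that is the usual one when the Hamiltonian is continuous. The theorem therefore contains \cite[Theorem 6.1]{BH}, and removes both of the additional hypotheses made there. It also covers coefficients of Yamada--Watanabe type and, for compact control sets, a residual set of bounded continuous coefficients. Some condition beyond pathwise uniqueness is needed for uniqueness: Example~\ref{eg:counter} exhibits a continuous viscosity solution that is not the value.

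Our method uses no doubling of variables. The central step, Proposition~\ref{prop:sub}, bounds any viscosity subsolution of an HJB equation by the rewards earned along approximate solutions of the state equation. It is an optimality principle in the spirit of \cite{LS,Sw}, and is related to the duality of Fleming \& Vermes \cite{FV} and to \cite{PCP}. We prove it by applying Krylov's device of shaking the coefficients and mollifying \cite{K00} to an Euler scheme. A truncation then turns supersolutions of the obstacle problem into supersolutions of a penalized equation, from which we read off stopping rules. Several other ingredients are borrowed. Stability under pathwise uniqueness follows \cite{KN,GK}, the weak dynamic programming principle follows \cite{BT,BH}, and we use Perron's method \cite{I87} twice. The use of pathwise uniqueness to exclude a relaxation gap goes back to \cite{ENJ,Me}.

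Our framework is Markovian, and continuity in $x$ is used throughout. The results therefore do not include those of \cite{NZ,BY,P1,P2} on path-dependent games, or those of \cite{CPP}.

The paper is organized as follows. Section~\ref{sec:prelim} deals with the state equation, and Section~\ref{sec:problem} defines the game and the notion of solution. Section~\ref{sec:super} shows that the lower value $V$ is a supersolution. Section~\ref{sec:opt} proves the optimality principles. Section~\ref{sec:sub} shows that the upper value $U$ lies below every supersolution, and that $U^*$ is a subsolution. Section~\ref{sec:comp} contains the comparison principle and the main theorem, and Section~\ref{sec:eg} the examples.

\subsection{Notation}
\begin{itemize}
\item $Q:=[0,T]\times\R^d$, and neighborhoods are relative to $Q$. The upper and lower semicontinuous envelopes of $w:Q\to\R$ are $w^*$ and $w_*$. We abbreviate upper and lower semicontinuous to USC and LSC.
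\item $M$, the set of actions, is a separable metric space.
\item A function $\phi(t,x,a)$ on $[0,T]\times\R^n\times M$ is \emph{regular} if it is Borel, is bounded for $x$ in bounded sets, and for each $t$ is continuous in $a$ and continuous in $x$ uniformly in $a$. We set
\[
\osc_R\phi(t,\delta):=\sup\{|\phi(t,x,a)-\phi(t,y,a)| : a\in M,\ |x|,|y|\le R,\ |x-y|\le\delta\}.
\]
By dominated convergence, $\osc_R\phi(\cdot,\delta)\to0$ in $L^2(0,T)$ as $\delta\downarrow0$. Hence, if $\sup_r|\xi^n_r|$ is bounded in probability and $\sup_r|\xi^n_r-\zeta^n_r|\to0$ in probability, then
\begin{equation}\label{osc}
\int_0^T\sup_{a\in M}|\phi(r,\xi^n_r,a)-\phi(r,\zeta^n_r,a)|^2dr\to0\quad\text{in probability.}
\end{equation}
\item $\varrho_\delta$ is a standard mollifier on $\R^d$, supported in $\{|x|\le\delta\}$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\subsection{The Set-up}\label{subsec:setup}
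A \emph{basis} is a filtered probability space satisfying the usual conditions and carrying an $m$-dimensional Brownian motion $W$. A \emph{control} is a progressively measurable $M$-valued process. Convergence of controls means convergence in $dr\otimes\P$-measure. A \emph{step control} takes finitely many values and is constant in time on the intervals of a deterministic partition. Step controls are dense \cite[Lemma 3.2.6]{K80}.

The game is played on Wiener space $(\Omega,\P)$, with its augmented filtration $\mathbb F$. Let $\mathbb F^t=\{\F^t_s\}$ be the augmented filtration of $W_{\cdot\vee t}-W_t$. Let $\A_t$ be the set of $\mathbb F^t$-progressive controls, and $\T^s_{t,T}$ the set of $[t,T]$-valued $\mathbb F^s$-stopping times. We write $\A:=\A_0$ and $\T_{t,T}:=\T^0_{t,T}$.

For a stopping time $\theta$, let $\xi^{\theta,\omega}(\omega')$ be the value of $\xi$ on the path that follows $\omega$ until $\theta(\omega)$, and the increments of $\omega'$ afterwards. We use the following facts from \cite[Section 2.3 and Appendix A]{BH}, each valid for a.e.\ $\omega$:
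\begin{itemize}
\item $\E[\xi\mid\F_\theta](\omega)=\E[\xi^{\theta,\omega}]$ for integrable $\xi$;
\item $\alpha^{\theta,\omega}\in\A_{\theta(\omega)}$ for $\alpha\in\A$, and $\alpha^{t,\omega}=\alpha$ a.e.\ for $\alpha\in\A_t$;
\item $\tau^{\theta,\omega}\in\T^{\theta(\omega)}_{\theta(\omega),T}$ for stopping times $\theta\le\tau\le T$.
\end{itemize}

\subsection{The State Process}
The state equation is
\begin{equation}\label{SDE}
dX_r=b(r,X_r,\alpha_r)\,dr+\sigma(r,X_r,\alpha_r)\,dW_r\ \text{ for } r\ge t,\qquad X_r=x\ \text{ for } r\le t.
\end{equation}
Unless stated otherwise, the next two assumptions are in force.
\begin{itemize}
\item[\textbf{(A)}] $b:Q\times M\to\R^d$ and $\sigma:Q\times M\to\R^{d\times m}$ are regular, and $|b|+|\sigma|\le K(1+|x|)$.
\item[\textbf{(PU)}] On every basis, for every control and every $[t,s]\subseteq[0,T]$, two solutions of \eqref{SDE} on $[t,s]$ with the same initial point $x\in\R^d$ are indistinguishable.
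\end{itemize}
By linear growth alone, every solution satisfies, for $p\ge2$,
\begin{equation}\label{moments}
\E\sup_{r\le T}|X_r|^p\le C_p(1+|x|^p),\qquad \E\sup_{s\le r\le s+h}|X_r-X_s|^p\le C_ph^{p/2}(1+|x|^p),
\end{equation}
with $C_p$ independent of the control. Put $L^a\varphi:=b(\cdot,a)\cdot D\varphi+\frac12\operatorname{Tr}[\sigma\sigma^\top(\cdot,a)D^2\varphi]$. Given $p\ge2$, linear growth also provides $\lambda>0$, depending on $b,\sigma$ only through $K$, such that
\begin{equation}\label{Lambda}
\Lambda(t,x):=e^{\lambda(T-t)}(1+|x|^2)^{p/2}\quad\text{satisfies}\quad \partial_t\Lambda+L^a\Lambda\le-\Lambda\le-1\quad\forall a\in M.
\end{equation}

\begin{defn}\label{defn:approx}
A sequence of processes and controls $(\xi^n,\alpha^n)$ on a basis is an \emph{approximate solution from $(t,x)$} if $\xi^n=x_n+\int_0^\cdot\beta^n_rdr+\int_0^\cdot\varsigma^n_rdW_r$, where $x_n\to x$ in $\R^d$, the sequence $(\beta^n,\varsigma^n)$ is bounded in $L^p(dr\otimes\P)$ for every $p<\infty$, and
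\[
\int_0^T\big|(\beta^n_r,\varsigma^n_r)-1_{[t,T]}(r)\,(b,\sigma)(r,\xi^n_r,\alpha^n_r)\big|^2dr\to0\quad\text{in probability.}
\]
\end{defn}

The proofs of the lemmas in this section and the next are in Appendix~\ref{sec:app}.

\begin{lem}\label{lem:stab}
On every basis, \eqref{SDE} has a unique solution $X^{t,x,\alpha}$. If $(\xi^n,\alpha^n)$ is an approximate solution from $(t,x)$ and $\alpha^n\to\alpha$, then $\xi^n\to X^{t,x,\alpha}$ uniformly in probability. In particular, $X^{t,x,\alpha}$ depends continuously on $(t,x,\alpha)$ in this sense.
\end{lem}

\begin{lem}\label{lem:flow}
On Wiener space, the following hold.
\begin{itemize}
\item[(i)] If $\alpha\in\A_s$ and $s\le t$, then $X^{t,x,\alpha}$ is $\mathbb F^s$-adapted.
\item[(ii)] $X^{t,x,\alpha}=X^{t,x,\alpha'}$ up to the time $\theta_{\alpha,\alpha'}:=\inf\{s\ge t:\int_t^s1_{\{\alpha_r\ne\alpha'_r\}}dr>0\}\wedge T$.
\item[(iii)] For a stopping time $\theta\le T$ and a.e.\ $\omega$, the process $(X^{t,x,\alpha})^{\theta,\omega}$ coincides a.s.\ on $[\theta(\omega),T]$ with $X^{\theta(\omega)\vee t,\,y,\,\alpha^{\theta,\omega}}$, where $y=X^{t,x,\alpha}_\theta(\omega)$.
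\end{itemize}
\end{lem}

\subsection{Relaxed Solutions}
A continuous semimartingale $Z$ has \emph{characteristics} $(\beta,\gamma)$ if $Z-\int\beta_rdr$ is a local martingale with quadratic variation $\int\gamma_rdr$.

\begin{defn}
Let $(B,\Sigma)$ be coefficients on $\R^n$ that satisfy \textup{(A)}, and let $\Theta(r,z)$ be the closed convex hull of $\{(B,\Sigma\Sigma^\top)(r,z,a):a\in M\}$. A \emph{relaxed solution} on $[t,s]$ from $z$ is a continuous semimartingale $Z$, on some filtered probability space, with $Z_t=z$ and with characteristics in $\Theta(r,Z_r)$ for a.e.\ $r\in[t,s]$, a.s.
\end{defn}

\begin{lem}\label{lem:compact}
Let $Z^n$ be continuous semimartingales on $[0,T]$ with deterministic initial values $z_n\to z$. Suppose that their characteristics $\vartheta^n$ are bounded in $L^p(dr\otimes\P)$ for every $p<\infty$, and that
\[
\int_0^T\dist\big(\vartheta^n_r,1_{[t,s]}(r)\Theta(r,Z^n_r)\big)\,dr\to0\quad\text{in probability.}
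\]
Then the laws of $Z^n$ are tight, and every limit point is the law of a relaxed solution on $[t,s]$ from $z$, constant outside $[t,s]$. No uniqueness assumption is needed here.
\end{lem}

The lemma applies in particular to approximate solutions. We use it for two systems.

The first is the \emph{augmented system}. Given a bounded regular $\ell:Q\times M\to\R$, it consists of \eqref{SDE} and $dI_r=\ell(r,X_r,\alpha_r)dr$. Set
\[
\cV^\ell(t,x):=\sup_{\alpha\in\A_t}\E\int_t^T\ell(r,X^{t,x,\alpha}_r,\alpha_r)\,dr,\qquad \widehat\cV^\ell(t,x):=\sup\E[I_T],
\]
where the second supremum runs over the relaxed solutions $(X,I)$ on $[t,T]$ from $(x,0)$. Clearly $\cV^\ell\le\widehat\cV^\ell$. We speak of \emph{exact relaxation} when equality holds.
\begin{itemize}
\item[\textbf{(ER)}] $\cV^\ell=\widehat\cV^\ell$ on $Q$ for every bounded regular $\ell$.
\end{itemize}

The second is the \emph{two-point system} on $\R^{2d}$,
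\[
B(r,x,x',a)=\begin{pmatrix}b(r,x,a)\\ b(r,x',a)\end{pmatrix},\qquad \Sigma(r,x,x',a)=\begin{pmatrix}\sigma(r,x,a)\\ \sigma(r,x',a)\end{pmatrix}.
\]
It expresses pathwise uniqueness for relaxed controls, a condition which implies (PU).
\begin{itemize}
\item[\textbf{(RPU)}] Every relaxed solution $(X,X')$ of the two-point system that starts from a point $(x,x)$ satisfies $X=X'$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
We call $(f,g,c)$ \emph{admissible costs} if $f:Q\times M\to[0,\infty)$ is regular, $g:\R^d\to[0,\infty)$ and $c:Q\to[0,\bar c]$ are continuous, and $f+g\le C(1+|x|^{\bar p})$, for some constants $\bar c,C,\bar p$. These are the standing assumptions on the costs in \cite{BH}. With $X=X^{t,x,\alpha}$, put
\[
Y_s:=e^{-\int_t^{s\vee t}c(r,X_r)dr},\qquad \cR^{t,x,\alpha}_s:=\int_t^{s\vee t}Y_rf(r,X_r,\alpha_r)\,dr+Y_sg(X_s).
\]
Then \eqref{cost} equals $J(t,x;\alpha,\tau):=\E[\cR^{t,x,\alpha}_\tau]$. The strategies of the stopper are those of \cite[Definition 3.1]{BH}.

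\begin{defn}
$\Pi_{t,T}$ is the set of maps $\pi:\A\to\T_{t,T}$ such that
\begin{itemize}
\item[(i)] $\pi[\alpha]=\pi[\alpha']$ a.s.\ on $\{\pi[\alpha]\wedge\pi[\alpha']\le\theta_{\alpha,\alpha'}\}$;
\item[(ii)] $\pi[\alpha]\in\T^s_{t,T}$ whenever $s\le t$ and $\alpha\in\A_s$;
\item[(iii)] $\pi[\alpha]^{\theta,\omega}=\pi[\alpha^{\theta,\omega}]$ a.s., for every stopping time $\theta$ and a.e.\ $\omega\in\{\theta\le t\}$.
\end{itemize}
\end{defn}

A \emph{feedback rule} is a map $\alpha\mapsto S(X^{t,x,\alpha})$, where $S\le T$ is a stopping time of the raw canonical filtration on $C([t,T];\R^d)$. By Lemma~\ref{lem:flow} and Galmarino's test, feedback rules belong to $\Pi_{t,T}$. The upper and lower values are
\[
U(t,x):=\inf_{\pi\in\Pi_{t,T}}\sup_{\alpha\in\A_t}J(t,x;\alpha,\pi[\alpha]),\qquad V(t,x):=\sup_{\alpha\in\A_t}\inf_{\tau\in\T^t_{t,T}}J(t,x;\alpha,\tau).
\]
They satisfy $0\le V\le U\le g$, and $V(T,\cdot)=g$.

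\subsection{The Associated Hamiltonian}
Let
\[
H(t,x,p,A):=\inf_{a\in M}\Big\{-b(t,x,a)\cdot p-\tfrac12\operatorname{Tr}[\sigma\sigma^\top(t,x,a)A]-f(t,x,a)\Big\}.
\]
The obstacle problem of \cite{BH} is
\begin{equation}\label{obstacle}
\max\{cw-\partial_tw+H(t,x,Dw,D^2w),\ w-g\}=0\ \text{ on }[0,T)\times\R^d,\qquad w(T,\cdot)=g.
\end{equation}
For regular $\ell$ we write
\[
\B^\ell\varphi:=\partial_t\varphi+\sup_{a\in M}\{L^a\varphi+\ell(\cdot,a)\},
\]
so that the first entry of the maximum in \eqref{obstacle} is $cw-\B^fw$. The Filippov--Roxin condition reads as follows.
\begin{itemize}
\item[\textbf{(CV)}] $M$ is compact, and for each $(t,x)$ the set
$\{(b(t,x,a),\sigma\sigma^\top(t,x,a),y):a\in M,\ y\le f(t,x,a)\}$ is convex.
\end{itemize}

\subsection{Viscosity Solutions}
A \emph{test function} is a function $\varphi$ on $Q$ such that $\varphi$, $D\varphi$ and $D^2\varphi$ are continuous, and $\varphi(t,x)=\varphi(0,x)+\int_0^t\partial_t\varphi(r,x)dr$ for a regular function $\partial_t\varphi$. It \emph{touches $w$ from above (below)} at $z$ if $w-\varphi$ has a local maximum (minimum) equal to $0$ at $z$. The function $\B^\ell\varphi$ is continuous in $x$. Hence a weak inequality for it that holds a.e.\ in an open set holds there for a.e.\ $t$ and all $x$.

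\begin{defn}\label{defn:visc}
A USC function $u$ on $Q$ is a subsolution of $cw-\B^\ell w=0$ if
\[
\operatorname*{ess\,lim\,inf}_{z'\to z}\,(c\varphi-\B^\ell\varphi)(z')\le0
\]
whenever a test function $\varphi$ touches $u$ from above at $z\in[0,T)\times\R^d$. An LSC function $v$ is a supersolution if the essential upper limit is $\ge0$ whenever $\varphi$ touches $v$ from below at such a point.

For \eqref{obstacle} we take $\ell=f$ and require polynomial growth. A subsolution must also satisfy $u\le g$ on $Q$. A supersolution must satisfy $v(T,\cdot)\ge g$, and is tested only at points where $v<g$. A function $w$ is a \emph{viscosity solution} of \eqref{obstacle} if $w^*$ is a subsolution and $w_*$ is a supersolution.
\end{defn}

Adding $\pm(|t-t_0|^2+|x-x_0|^4)$ to $\varphi$ does not change the essential limits at $z=(t_0,x_0)$. We may therefore assume that the touching is strict.

\begin{lem}\label{lem:visc}
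\begin{itemize}
\item[(i)] Definition~\ref{defn:visc} is unchanged if one uses only sums of a $C^{1,2}$ function and a Lipschitz function of $t$. If $H$ is continuous, it gives the usual viscosity sub- and supersolutions of \eqref{obstacle}.
\item[(ii)] A test function $\psi$ with $c\psi-\B^\ell\psi\ge0$ (resp.\ $\le0$) a.e.\ in an open set is a supersolution (resp.\ subsolution) there.
\item[(iii)] It\^o's formula holds for test functions.
\end{itemize}
\end{lem}

\section{Supersolution Property of $V$}\label{sec:super}
This section follows the plan of \cite[Section 4]{BH}, with Lemma~\ref{lem:stab} in place of Lipschitz estimates. Put
\[
G^\alpha(t,x):=\inf_{\tau\in\T_{t,T}}\E[\cR^{t,x,\alpha}_\tau]=\inf_{\tau\in\T_{0,T}}\E[\cR^{t,x,\alpha}_\tau].
\]

\begin{lem}\label{lem:G}
The map $(t,x,\alpha)\mapsto G^\alpha(t,x)$ is continuous. Moreover, $V(t,x)=\sup_{\alpha\in\A_t}G^\alpha(t,x)$, and $V$ is LSC.
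\end{lem}

\begin{proof}
If $(t_n,x_n,\alpha^n)\to(t,x,\alpha)$, then $\E\sup_s|\cR^{t_n,x_n,\alpha^n}_s-\cR^{t,x,\alpha}_s|\to0$ by Lemma~\ref{lem:stab}, the continuity properties of the costs, and \eqref{moments}. This proves the first claim. For $\alpha\in\A_t$ and $\tau\in\T_{t,T}$, conditioning on $\F_t$ gives $J(t,x;\alpha,\tau)=\int J(t,x;\alpha,\tau^{t,\omega})\P(d\omega)$, with $\tau^{t,\omega}\in\T^t_{t,T}$. This proves the second claim.

Let $t<T$. Every event of $\F^t_r$ is a limit in measure of events of $\F^s_r$ as $s\downarrow t$. Since step controls are dense, $\bigcup_{s>t}\A_s$ is dense in $\A_t$. For $\alpha\in\A_s$ with $s>t$, we have $V\ge G^\alpha$ on $[0,s]\times\R^d$, and so $V_*(t,x)\ge G^\alpha(t,x)$. Taking the supremum gives $V_*(t,x)\ge V(t,x)$. At time $T$, any constant control gives $V_*(T,x)\ge G^\alpha(T,x)=g(x)$.
\end{proof}

\begin{prop}\label{prop:DPP}
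Let $t<s\le T$, $\alpha\in\A_t$ and $X=X^{t,x,\alpha}$. If $\phi\le V(s,\cdot)$ is bounded and continuous, then
\[
V(t,x)\ge\inf_{\tau\in\T_{t,T}}\E\Big[\int_t^{\tau\wedge s}Y_rf(r,X_r,\alpha_r)dr+1_{\{\tau<s\}}Y_\tau g(X_\tau)+1_{\{\tau\ge s\}}Y_s\phi(X_s)\Big].
\]
\end{prop}

\begin{proof}
Fix $\eps>0$. By Lemma~\ref{lem:G}, there are a countable Borel partition $(A_i)$ of $\R^d$ and controls $\alpha^i\in\A_s$ with $G^{\alpha^i}(s,\cdot)\ge\phi-\eps$ on $A_i$. Let $\alpha^*\in\A_t$ equal $\alpha$ before $s$, and equal $\alpha^i$ from $s$ on when $X_s\in A_i$. By Lemma~\ref{lem:flow} and the facts in Section~\ref{subsec:setup}, every $\tau\in\T_{t,T}$ satisfies
\[
\E[\cR^{t,x,\alpha^*}_{\tau\vee s}\mid\F_s]\ge\int_t^sY_rf(r,X_r,\alpha_r)dr+Y_s(\phi(X_s)-\eps).
\]
Use this on $\{\tau\ge s\}$, recall that $V(t,x)\ge G^{\alpha^*}(t,x)$, and let $\eps\downarrow0$.
\end{proof}

\begin{prop}\label{prop:super}
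$V$ is a supersolution of \eqref{obstacle}.
\end{prop}

\begin{proof}
Suppose not. Then there are a test function $\varphi$ touching $V$ from below at some $(t,x)$ with $t<T$, and $\eta,\rho>0$, such that
\[
\B^f\varphi-c\varphi\ge2\eta\ \text{ a.e.}\quad\text{and}\quad g-\varphi\ge\eta\qquad\text{on }\{(r,y):|r-t|<\rho,\ |y-x|<\rho\}.
\]
Since $V\ge0$, we can multiply $\varphi$ by a cutoff function and reduce $\rho$, so that $\varphi$ has compact support and $\varphi\le V\le g$ on $Q$. The function $\Phi(\cdot,a):=\partial_t\varphi+L^a\varphi-c\varphi+f(\cdot,a)$ is then regular and bounded below. Fix a dense sequence in $M$. Let $\sa(r,y)$ be its first term $a$ with $\Phi(r,y,a)\ge\eta$, or its first term if there is no such $a$.

Let $s=t+h$ with $h<\min\{1,\rho,T-t\}$. Given a partition $(t_i)$ of $[t,s]$, define $\alpha\in\A_t$ and $X=X^{t,x,\alpha}$ recursively by $\alpha_r:=\sa(r,X_{t_i})$ on $[t_i,t_{i+1})$, with a fixed action outside $[t,s)$. This is possible by Lemma~\ref{lem:flow}. By \eqref{moments}, the event $E:=\{\sup_{r\le s}|X_r-x|<\rho\}$ satisfies $\P(E^c)\le Ch^2$. On $E$ we have $\Phi(r,X_{t_i},\alpha_r)\ge\eta$ for a.e.\ $r\in[t_i,t_{i+1})$. By \eqref{osc} and \eqref{moments}, a fine enough partition therefore gives
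\[
\E\Big[1_E\int_t^s(\eta-\Phi(r,X_r,\alpha_r))^+dr\Big]\le h^3.
\]
By It\^o's formula, the expectation in Proposition~\ref{prop:DPP} with $\phi=\varphi(s,\cdot)$ equals
\[
V(t,x)+\E\Big[\int_t^{\tau\wedge s}Y_r\Phi(r,X_r,\alpha_r)dr+1_{\{\tau<s\}}Y_\tau\big(g(X_\tau)-\varphi(\tau,X_\tau)\big)\Big].
\]
Since $(\tau\wedge s-t)+1_{\{\tau<s\}}\ge h$, this is at least $V(t,x)+e^{-\bar cT}\eta h\P(E)-Ch^3$ for every $\tau$. For small $h$ this contradicts Proposition~\ref{prop:DPP}.
\end{proof}

\section{Optimality Principles}\label{sec:opt}
In this section there is no obstacle and no discounting, and $\ell$ is a bounded regular function. The first result does not use (PU).

\begin{prop}\label{prop:sub}
Let $u$ be a bounded subsolution of $-\B^\ell w=0$, and let $\Gamma\ge u(T,\cdot)$ be bounded and Lipschitz. For each $(t,x)\in[0,T)\times\R^d$, there is an approximate solution $(\xi^n,\alpha^n)$ from $(t,x)$ on Wiener space, with $\alpha^n\in\A_t$, such that
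\[
u(t,x)\le\liminf_{n\to\infty}\E\Big[\int_t^T\ell(r,\xi^n_r,\alpha^n_r)\,dr+\Gamma(\xi^n_T)\Big].
\]
\end{prop}

\begin{proof}
We may add a constant $C$ to $\ell$ and $\Gamma$, and $C(1+T-r)$ to $u(r,\cdot)$. So assume $\ell,\Gamma\ge0$. Fix $\delta\in(0,1)$. Below, $C_\delta$ denotes constants that may depend on $\delta$, but not on the time grid.

\textbf{Step 1: Truncation.} Take $p=2$ in \eqref{Lambda}. The function $u_\delta:=(u-\delta\Lambda)^+$ vanishes for $|y|\ge R$, for some $R\ge1/\delta$. Let $\chi:\R^d\to[0,1]$ be continuous, compactly supported, and equal to $1$ for $|y|\le R$. Put $(\tilde b,\tilde\sigma,\tilde\ell):=\chi\,(b,\sigma,\ell)$, with corresponding operators $\tilde L^a$ and $\tilde\B$.

Then $u_\delta$ is a subsolution of $-\tilde\B w=0$. Indeed, let $\varphi$ touch $u_\delta$ from above at $z$. If $u_\delta(z)>0$, then $\varphi+\delta\Lambda$ touches $u$ from above, and $\B^\ell(\varphi+\delta\Lambda)\le\tilde\B\varphi$ near $z$. If $u_\delta(z)=0$, then $\varphi$ touches the zero function from above, and Lemma~\ref{lem:visc}(ii) applies because $\tilde\ell\ge0$.

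\textbf{Step 2: A shaken Euler scheme.} Let $h=(T-t)/N\le1$ and $t_k=t+kh$. For $y\in\R^d$ and a Borel map $\sa:[t_k,t_{k+1}]\to M$, set
\[
\Delta_k(y,\sa):=\int_{t_k}^{t_{k+1}}\tilde b(r,y,\sa_r)dr+\int_{t_k}^{t_{k+1}}\tilde\sigma(r,y,\sa_r)dW_r,\qquad I_k(y,\sa):=\int_{t_k}^{t_{k+1}}\tilde\ell(r,y,\sa_r)dr.
\]
Define $w_N:=\Gamma$ and
\begin{equation}\label{scheme}
w_k(y):=\sup_{|e|\le\delta,\ \sa}\Big\{I_k(y+e,\sa)+\E\big[w_{k+1}\big(y+\Delta_k(y+e,\sa)\big)\big]\Big\}.
\end{equation}
Then $|w_k|\le\|\Gamma\|_\infty+T\|\ell\|_\infty$. By regularity, $I_k$ and the $L^2$-valued map $\Delta_k$ are uniformly continuous in $y$, uniformly in $\sa$. By backward induction, the expression in braces is uniformly continuous in $y$, uniformly in $(e,\sa)$.

The functions $\psi_k:=w_k*\varrho_\delta$ have derivatives up to order three bounded by $C_\delta$. Evaluate \eqref{scheme} at $y-e$ with the choice $(e,\sa)$, and integrate against $\varrho_\delta(e)de$. This gives
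\begin{align*}
\psi_k(y)&\ge I_k(y,\sa)+\E[\psi_{k+1}(y+\Delta_k(y,\sa))]\\
&\ge\psi_{k+1}(y)+\int_{t_k}^{t_{k+1}}\big(\tilde L^{\sa_r}\psi_{k+1}(r,y)+\tilde\ell(r,y,\sa_r)\big)dr-C_\delta h^{3/2},
\end{align*}
where the second line follows from It\^o's formula. Let $\cH_k:=\sup_a\{\tilde L^a\psi_{k+1}+\tilde\ell(\cdot,a)\}$. Choosing nearly maximizing actions $\sa_r$ from a dense sequence, we obtain
\begin{equation}\label{discrete}
\psi_k(y)\ge\psi_{k+1}(y)+\int_{t_k}^{t_{k+1}}\cH_k(r,y)\,dr-C_\delta h^{3/2}.
\end{equation}

\textbf{Step 3: Comparison of $u_\delta$ with $\psi_k$.} Put $\kappa:=h^{1/3}$ and
\[
\varpi(r):=C'_\delta\big(\kappa+\osc_\infty(\tilde b,\tilde\sigma,\tilde\ell)(r,\kappa)\big).
\]
The truncated data have compact support in $y$, so $\int_0^T\varpi\,dr\to0$ as $h\to0$. For large $C'_\delta$, the spatial mollification $\cH_k^\kappa:=\cH_k*\varrho_\kappa$ satisfies $|\cH^\kappa_k-\cH_k|\le\varpi$. On $[0,t_{k+1}]\times\R^d$, consider the bounded test function
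\[
\varphi(r,y):=\psi_{k+1}(y)+\int_{r\vee t_k}^{t_{k+1}}\big(\cH^\kappa_k(s,y)+2\varpi(s)\big)ds+C''_\delta(t_k-r)^+.
\]
Since $|\cH_k|\le C_\delta$, the first two space derivatives of $\varphi$ differ from those of $\psi_{k+1}$ by at most $C_\delta h\kappa^{-2}=C_\delta\kappa$. Hence, for $r\in(t_k,t_{k+1})$,
\[
\tilde\B\varphi\le-\cH^\kappa_k-2\varpi+\cH_k+C_\delta\kappa\le0,
\]
provided $C'_\delta$ is large. For large $C''_\delta$, we also have $\tilde\B\varphi\le0$ for $r<t_k$.

For $\eps>0$, the function $u_\delta-\varphi-\eps\Lambda$ attains its maximum over $[0,t_{k+1}]\times\R^d$. As $\tilde\B(\varphi+\eps\Lambda)\le-\eps$ a.e., it can do so only at time $t_{k+1}$. Put $\mu_k:=\sup_y(u_\delta(t_k,y)-\psi_k(y))$. Letting $\eps\downarrow0$ gives $u_\delta(t_k,\cdot)\le\varphi(t_k,\cdot)+\mu_{k+1}$. By \eqref{discrete},
\[
\mu_k\le\mu_{k+1}+3\int_{t_k}^{t_{k+1}}\varpi\,dr+C_\delta h^{3/2}.
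\]
Also $\mu_N\le\delta\operatorname{Lip}(\Gamma)$. Summing over $k$, we can fix $h\le\delta$ so small that $\mu_0\le\delta(1+\operatorname{Lip}(\Gamma))$. Since $\psi_0(x)$ is an average of values of $w_0$, there is $y_0$ with $|y_0-x|\le\delta$ and
\begin{equation}\label{uw}
u(t,x)\le w_0(y_0)+\delta\big(\Lambda(t,x)+1+\operatorname{Lip}(\Gamma)\big).
\end{equation}

\textbf{Step 4: The trajectory.} By uniform continuity, \eqref{scheme} has $\delta/N$-optimal choices $(e_k(y),\sa^k(y))$ that are constant on the cells of a countable Borel partition of $\R^d$. Let $\xi=y_0$ on $[0,t]$. On $[t_k,t_{k+1})$, set
\[
\zeta_r:=\xi_{t_k}+e_k(\xi_{t_k}),\quad \alpha_r:=\sa^k_r(\xi_{t_k}),\quad d\xi_r=\tilde b(r,\zeta_r,\alpha_r)dr+\tilde\sigma(r,\zeta_r,\alpha_r)dW_r.
\]
With a fixed action at the remaining times, $\alpha\in\A_t$. By the independence of Brownian increments,
\begin{equation}\label{w0}
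w_0(y_0)\le\E\Big[\int_t^T\tilde\ell(r,\zeta_r,\alpha_r)dr+\Gamma(\xi_T)\Big]+\delta.
\end{equation}
The coefficients of $\xi$ are bounded by $K(2+|\xi_{t_k}|)$, so the estimates \eqref{moments} hold for $\xi$, uniformly in $\delta$. Now let $\delta=1/n\to0$. Then $\sup_r|\zeta_r-\xi_r|\to0$ in probability, and $\chi(\zeta_r)\equiv1$ with probability tending to one. By \eqref{osc}, the resulting sequence is an approximate solution from $(t,x)$. For the same reason, $\tilde\ell(r,\zeta_r,\alpha_r)$ can be replaced by $\ell(r,\xi_r,\alpha_r)$ in \eqref{w0}, with an error tending to zero. The claim follows from \eqref{uw} and \eqref{w0}.
\end{proof}

For supersolutions, (PU) gives an inequality along exact solutions.

\begin{prop}\label{prop:superopt}
Let $w$ be a bounded supersolution of $-\B^\ell w=0$. On every basis, for every control $\alpha$ and all $t\le s\le T$,
\begin{equation}\label{superopt}
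w(t,x)\ge\E\Big[\int_t^s\ell(r,X^{t,x,\alpha}_r,\alpha_r)\,dr+w(s,X^{t,x,\alpha}_s)\Big].
\end{equation}
\end{prop}

\begin{proof}
First let $\alpha\equiv a$ and $t<s$. The function $-w$ is a subsolution of the equation with action set $\{a\}$ and reward $-\ell$. Take bounded Lipschitz functions $\Gamma_j\uparrow w(s,\cdot)$, and apply Proposition~\ref{prop:sub} with horizon $s$ and terminal function $-\Gamma_j$. By Lemma~\ref{lem:stab}, the approximate solution converges to $X^{t,x,a}$. Letting $n\to\infty$ and then $j\to\infty$ gives \eqref{superopt} on Wiener space.

Next let $\alpha$ be a step control on any basis, constant in time on $[r,r')$. On $\{\alpha_r=a\}$, the conditional law of $X|_{[r,r']}$ given $\F_r$ a.s.\ solves the martingale problem for $L^a$ from $(r,X_r)$. By (PU) and the Yamada--Watanabe theorem \cite{YW}, this problem has only one solution. So the constant case applies on each interval of the partition, and \eqref{superopt} follows by iteration.

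Finally, approximate a general control by step controls. Inequality \eqref{superopt} passes to the limit by Lemma~\ref{lem:stab} and Fatou's lemma, because $w$ is LSC.
\end{proof}

\section{Subsolution Property of $U^*$}\label{sec:sub}
We first show that $U$ lies below every supersolution. Fix admissible costs and a supersolution $v$ of \eqref{obstacle}. Take the exponent $p$ in \eqref{Lambda} larger than the growth exponents of $v$, $f$ and $g$.

Observe that $v\ge0$. Otherwise, for some $\eps>0$, the function $v+\eps\Lambda$ has a negative minimum $\mu$. It is attained at a point with $t<T$ and $v<0\le g$. There $\varphi:=\mu-\eps\Lambda$ touches $v$ from below, although $c\varphi-\B^f\varphi\le-\eps$.

Fix $\eps>0$. Choose a continuous, compactly supported $\chi:\R^d\to[0,1]$ and a function $\tilde g\in C_c^\infty(\R^d)$ such that
\begin{equation}\label{trunc}
\tilde f:=\chi f\ge f-\eps\Lambda,\qquad 0\le\tilde g\le g\le\tilde g+\eps\Lambda.
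\end{equation}
It suffices to take $\chi=1$ on a large ball, and to let $\tilde g$ be a fine mollification of $\chi(g-\eps/2)^+$. Let $C_0>0$ bound $|L^a\tilde g-c\tilde g+\tilde f|$, and set
\[
\nu:=\bar c+\frac{C_0}{\eps},\quad P(x,y):=\frac{C_0}{\eps}\big(y-\tilde g(x)+\eps\big)^+,\quad F(t,x,y):=(\nu-c(t,x))y-P(x,y).
\]
The function $F$ is continuous, and it is nondecreasing and $\nu$-Lipschitz in $y\in\R$. Finally, put
\[
\tilde v:=v\wedge\tilde g.
\]
Both $\tilde v$ and $F(\cdot,\tilde v)$ are bounded and LSC, and $\tilde v(T,\cdot)=\tilde g$. The next lemma says that $\tilde v$ is a supersolution of a penalized equation on the whole space.

\begin{lem}\label{lem:pen}
Let $q\le F(\cdot,\tilde v)$ be bounded and continuous, and put $\ell:=e^{-\nu t}(\tilde f+q)$. Then $e^{-\nu t}\tilde v$ is a supersolution of $-\B^\ell w=0$.
\end{lem}

\begin{proof}
Every test function $\varphi$ satisfies
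\begin{equation}\label{identity}
-e^{\nu t}\B^\ell(e^{-\nu t}\varphi)=\big(c\varphi-\B^{\tilde f}\varphi\big)+\big((\nu-c)\varphi-q\big).
\end{equation}
Let $\varphi$ touch $\tilde v$ from below at $z=(t,x)$, with $t<T$. The second bracket is continuous, and at $z$ it is at least $P(x,\tilde v(z))\ge0$.

If $v(z)<\tilde g(x)$, then $\varphi$ touches $v$ from below at a point where $v<g$. Since $\tilde f\le f$, the first bracket has essential upper limit $\ge0$.

Otherwise $\varphi$ touches $\tilde g$ from below, and $P(x,\tilde v(z))=C_0$. We have $c\tilde g-\B^{\tilde f-C_0}\tilde g\ge0$. By Lemma~\ref{lem:visc}(ii), the first bracket has essential upper limit $\ge-C_0$.
\end{proof}

\begin{prop}\label{prop:U}
For all $(t,x)\in Q$ and $\eps>0$, there is a feedback rule $\pi$ such that
\[
\sup_{\alpha\in\A}J(t,x;\alpha,\pi[\alpha])\le v(t,x)+C\eps,
\]
with $C$ independent of $\eps$. In particular, $U\le v$.
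\end{prop}

\begin{proof}
Fix $\alpha\in\A$ and let $X=X^{t,x,\alpha}$. Below, functions are evaluated along $(r,X_r,\alpha_r)$. Apply Lemma~\ref{lem:pen} and Proposition~\ref{prop:superopt} to continuous functions $q_j\uparrow F(\cdot,\tilde v)$. Together with Lemma~\ref{lem:flow}(iii), this shows that the bounded progressive process
\[
N_s:=e^{-\nu s}\tilde v(s,X_s)+\int_t^se^{-\nu r}\big(\tilde f+F(\cdot,\tilde v)\big)dr
\]
satisfies $\E[N_{s'}\mid\F_s]\le N_s$ for $t\le s\le s'$. No path regularity of $N$ will be used.

The process $\mathcal E_s:=e^{\nu s}Y_s$ is adapted, positive, increasing and $C^1$. Integration by parts gives
\[
\tilde N_s:=\mathcal E_sN_s-\int_t^sN_r\,d\mathcal E_r=Y_s\tilde v(s,X_s)+\int_t^sY_r\big(\tilde f-P(\cdot,\tilde v)\big)dr.
\]
This process is also a supermartingale, because
\[
\tilde N_{s'}-\tilde N_s=\mathcal E_s(N_{s'}-N_s)+\int_s^{s'}(N_{s'}-N_r)\,d\mathcal E_r.
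\]

The set $O_\eps:=\{\tilde v>\tilde g-\eps\}$ is open in $Q$ and contains $\{T\}\times\R^d$. The penalty $P(\cdot,\tilde v)$ is bounded and vanishes outside $O_\eps$. Let
\[
\theta_\eps:=\inf\{s\ge t:(s,X_s)\in O_\eps\}.
\]
Let $\theta^j$ be the first point $s$ of the $j$-th dyadic partition of $[t,T]$ with $(s,X_s)\in O_\eps$. Then $\theta^j\downarrow\theta_\eps$ and $\tilde v(\theta^j,X_{\theta^j})>\tilde g(X_{\theta^j})-\eps$. Optional sampling at $\theta^j$, followed by $j\to\infty$, yields
\[
v(t,x)\ge\tilde v(t,x)\ge\E\Big[\int_t^{\theta_\eps}Y_r\tilde f\,dr+Y_{\theta_\eps}\tilde g(X_{\theta_\eps})\Big]-\eps.
\]
The entrance time of an open set is an optional time of the raw filtration. Hence $\pi[\alpha]:=(\theta_\eps+\eps/C_0)\wedge T$ is a feedback rule. By It\^o's formula and the choice of $C_0$, replacing $\theta_\eps$ by $\pi[\alpha]$ changes the last expectation by at most $\eps$. By \eqref{trunc},
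\begin{equation}\label{epsopt}
J(t,x;\alpha,\theta_\eps)\vee J(t,x;\alpha,\pi[\alpha])\le v(t,x)+2\eps+\eps(1+T)\,\E\sup_r\Lambda(r,X_r).
\end{equation}
The last expectation is bounded uniformly in $\alpha$, by \eqref{moments}.
\end{proof}

\begin{prop}\label{prop:subsol}
$U=V$, and $U^*$ is a subsolution of \eqref{obstacle}.
\end{prop}

\begin{proof}
Propositions~\ref{prop:super} and~\ref{prop:U} give $U\le V$, and hence $U=V$. Also $U^*\le g$, since $g$ is continuous.

Suppose that $\varphi$ touches $V^*$ from above at $z=(t_0,x_0)$, with $t_0<T$, and that $c\varphi-\B^f\varphi\ge\eta>0$ a.e.\ near $z$. Put
\[
\varphi_\kappa:=\varphi+|t-t_0|^2+|x-x_0|^4-\kappa.
\]
Choose a small neighborhood $\mathcal O\subset[0,T)\times\R^d$ of $z$, and then a small $\kappa>0$. Then $c\varphi_\kappa-\B^f\varphi_\kappa\ge0$ a.e.\ in $\mathcal O$, and $\varphi_\kappa>V$ in $\mathcal O$ outside a compact subset of $\mathcal O$. By Lemma~\ref{lem:visc}(ii), the function equal to $V\wedge\varphi_\kappa$ in $\mathcal O$ and to $V$ elsewhere is a supersolution of \eqref{obstacle}. Proposition~\ref{prop:U} gives $V\le\varphi_\kappa$ in $\mathcal O$. Thus $V^*(z)\le\varphi(z)-\kappa$, a contradiction.
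\end{proof}

\section{Comparison}\label{sec:comp}
\begin{prop}\label{prop:comp}
Fix admissible costs, and assume \textup{(ER)}, \textup{(RPU)} or \textup{(CV)}. If $u$ is a subsolution and $v$ a supersolution of \eqref{obstacle}, then $u\le v$.
\end{prop}

\begin{proof}
Fix $\eps>0$, and keep the notation of Section~\ref{sec:sub}.

\textbf{Step 1: Reduction to an equation without obstacle.} Put $\tilde u:=(u-2\eps\Lambda)\vee(-\eps)$. By \eqref{trunc}, $\tilde u\le\tilde g-\eps$. So $\tilde u$ is bounded and USC, and $F(\cdot,\tilde u)=(\nu-c)\tilde u$.

Moreover, $\tilde u$ is a subsolution of $cw-\B^{\tilde f}w=0$, as the maximum of two subsolutions. For the constant $-\eps$, use Lemma~\ref{lem:visc}(ii). For $u-2\eps\Lambda$, note that \eqref{Lambda} and \eqref{trunc} give
\[
c\varphi-\B^{\tilde f}\varphi\le c(\varphi+2\eps\Lambda)-\B^f(\varphi+2\eps\Lambda).
\]

Let $\mu:=\sup_Q(\tilde u-\tilde v)^+<\infty$. Then $F(\cdot,\tilde u)-\nu\mu\le F(\cdot,\tilde v)$. The left side is USC and the right side is LSC. By Hahn's insertion theorem, a bounded continuous function $q$ lies between them. Put $\ell:=e^{-\nu t}(\tilde f+q)$ and $\Gamma:=e^{-\nu T}\tilde g$.

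Fix $(t,x)$ with $t<T$. By Lemma~\ref{lem:pen} and Proposition~\ref{prop:superopt}, every control on every basis satisfies
\begin{equation}\label{above}
\E\Big[\int_t^T\ell(r,X^{t,x,\alpha}_r,\alpha_r)dr+\Gamma(X^{t,x,\alpha}_T)\Big]\le e^{-\nu t}\tilde v(t,x).
\end{equation}
Replacing $\varphi$ by $\varphi-\mu$ on the left side of \eqref{identity} subtracts $\nu\mu$ from the right side. Since $(\nu-c)\tilde u-\nu\mu\le q$, it follows that $e^{-\nu t}(\tilde u-\mu)$ is a subsolution of $-\B^\ell w=0$. Its terminal value is at most $\Gamma-e^{-\nu T}\mu$. Proposition~\ref{prop:sub} provides an approximate solution, with $\alpha^n\in\A_t$, such that, along a subsequence,
\begin{equation}\label{below}
e^{-\nu t}(\tilde u(t,x)-\mu)+e^{-\nu T}\mu\le\mathcal J:=\lim_{n\to\infty}\E\Big[\int_t^T\ell(r,\xi^n_r,\alpha^n_r)dr+\Gamma(\xi^n_T)\Big].
\end{equation}

\textbf{Step 2: $\mathcal J\le e^{-\nu t}\tilde v(t,x)$.}

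Assume (ER). The function $\ell'(\cdot,a):=\ell(\cdot,a)+L^a\Gamma$ is bounded and regular. By It\^o's formula, and Lemma~\ref{lem:compact} for the augmented system,
\[
\mathcal J=\Gamma(x)+\lim_n\E\int_t^T\ell'(r,\xi^n_r,\alpha^n_r)dr\le\Gamma(x)+\widehat\cV^{\ell'}(t,x)=\Gamma(x)+\cV^{\ell'}(t,x).
\]
By It\^o's formula again, the right side is the supremum over $\A_t$ of the left side of \eqref{above}.

Assume (RPU). The pairs $(\xi^n,X^{t,x,\alpha^n})$, with the controls $\alpha^n$, form an approximate solution of the two-point system from $(t,(x,x))$. By Lemma~\ref{lem:compact}, all limit laws are carried by the diagonal. So $\sup_r|\xi^n_r-X^{t,x,\alpha^n}_r|\to0$ in probability. The claim follows from \eqref{osc} and \eqref{above}.

Assume (CV). By Lemma~\ref{lem:compact}, $\mathcal J=\E[I_T+\Gamma(X_T)]$ for a relaxed solution $(X,I)$ of the system augmented by $\ell$. For fixed time and state, $\ell$ is a nondecreasing affine function of $f$. Hence the sets in (CV) remain convex when $f$ is replaced by $\ell$. They are closed because $M$ is compact. Filippov's measurable selection lemma gives a control $\alpha$ such that $X$ has characteristics $(b,\sigma\sigma^\top)(r,X_r,\alpha_r)$ and $dI_r\le\ell(r,X_r,\alpha_r)dr$. By the representation theorem \cite[Theorem II.7.1$'$]{IW}, $X$ solves \eqref{SDE} on an extension of the probability space. So \eqref{above} applies to it.

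\textbf{Step 3: Conclusion.} By \eqref{below} and Step 2, $\tilde u-\tilde v\le(1-e^{-\nu T})\mu$ for $t<T$. At time $T$ we have $\tilde u\le\tilde v$. Hence $\mu=0$, and $u-2\eps\Lambda\le\tilde u\le\tilde v\le v$. Let $\eps\downarrow0$.
\end{proof}

We now prove that exact relaxation is necessary.

\begin{prop}\label{prop:nec}
If $V$ is the only viscosity solution of \eqref{obstacle} for all admissible costs, then \textup{(ER)} holds.
\end{prop}

\begin{proof}
Let $\ell$ be bounded and regular. After subtracting a constant, assume $\ell\le0$. Let $\mathcal S$ be the set of test functions $\psi$ that are bounded below and satisfy $\B^\ell\psi\le0$ a.e.\ and $\psi(T,\cdot)\ge0$. Put $\bar w:=\inf_{\psi\in\mathcal S}\psi$, a USC function.

If $\psi\in\mathcal S$ and $(X,I)$ is a relaxed solution of the augmented system, then $\psi(r,X_r)+I_r$ is a local supermartingale that is bounded below. Since also $0\in\mathcal S$,
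\begin{equation}\label{sandwich}
-(T-t)\|\ell\|_\infty\le\cV^\ell\le\widehat\cV^\ell\le\bar w\le0.
\end{equation}

\textbf{Step 1: $\bar w_*$ is a supersolution of $-\B^\ell w=0$.} Suppose that $\varphi$ touches $\bar w_*$ strictly from below at $z$, and that $\B^\ell\varphi\ge\eta>0$ a.e.\ in a small closed ball around $z$ that avoids time $T$. On the relative boundary of the ball, $\bar w_*-\varphi\ge\kappa$ for some $\kappa>0$. Some $\psi\in\mathcal S$ satisfies $\psi-\varphi<\kappa$ at a point of the ball. Then $\psi-\varphi$ has a local minimum inside the ball, which contradicts Lemma~\ref{lem:visc}(ii).

\textbf{Step 2: $\bar w$ is a subsolution.} Let $j_\kappa$ be a smooth convex function with $j_\kappa(y)=|y|$ for $|y|\ge\kappa$, and put
\[
\mathfrak m_\kappa(y,y'):=\frac{y+y'}2-j_\kappa\Big(\frac{y-y'}2\Big).
\]
This function is concave, and its partial derivatives are nonnegative with sum one. It lies between $y\wedge y'-\kappa$ and $y\wedge y'$, and equals $y\wedge y'$ if $|y-y'|\ge2\kappa$. By the chain rule, $\B^\ell\mathfrak m_\kappa(\psi,\psi')\le0$ wherever $\B^\ell\psi\le0$ and $\B^\ell\psi'\le0$. In particular, $\mathfrak m_\kappa(\psi,\psi')+\kappa\in\mathcal S$ for $\psi,\psi'\in\mathcal S$. So finite minima of elements of $\mathcal S$ are uniform limits of elements of $\mathcal S$.

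Suppose that $\varphi$ touches $\bar w$ strictly from above at $z$, and that $\B^\ell\varphi\le-\eta<0$ a.e.\ in a small ball $\bar B_{2\rho}(z)$ that avoids time $T$. For some $\kappa>0$, we have $\bar w<\varphi-3\kappa$ on the compact set $\bar B_{2\rho}(z)\setminus B_\rho(z)$. By a finite covering, there is $\psi\in\mathcal S$ with $\psi<\varphi-3\kappa$ on this set. The function equal to $\mathfrak m_\kappa(\psi,\varphi-\kappa)$ in $B_{2\rho}(z)$ and to $\psi$ elsewhere then belongs to $\mathcal S$. Its value at $z$ is at most $\bar w(z)-\kappa$, a contradiction.

\textbf{Step 3: Choice of costs.} Let $A:=e^T\|\ell\|_\infty$, and take the admissible costs
\[
c\equiv1,\qquad g\equiv A,\qquad f:=A+e^t\ell.
\]
For $w=A+e^t\varphi$ we have $cw-\B^fw=-e^t\B^\ell\varphi$. By \eqref{sandwich} and Steps 1 and 2, $A+e^t\bar w$ is a viscosity solution of \eqref{obstacle}. On the other hand,
\[
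J(t,x;\alpha,\tau)=A+e^t\,\E\int_t^\tau\ell(r,X_r,\alpha_r)dr.
\]
This is smallest for $\tau=T$, so $V=A+e^t\cV^\ell$. Uniqueness gives $\bar w=\cV^\ell$, and \eqref{sandwich} gives $\widehat\cV^\ell=\cV^\ell$.
\end{proof}

\begin{thm}\label{thm:main}
Assume \textup{(A)} and \textup{(PU)}. Viscosity solutions are understood as in Definition~\ref{defn:visc}.
\begin{itemize}
\item[(i)] For all admissible costs, $U=V$ on $Q$, and the stopper has $\eps$-optimal feedback rules. The value is LSC, and it is the smallest viscosity solution of \eqref{obstacle}.
\item[(ii)] The value is the unique viscosity solution of \eqref{obstacle} for all admissible costs if and only if \textup{(ER)} holds. This is the case under \textup{(RPU)}.
\item[(iii)] Fix admissible costs, and assume \textup{(ER)} or \textup{(CV)}. Then the value is continuous and is the unique viscosity solution of \eqref{obstacle}. Moreover, the feedback rule $\theta^*:=\inf\{s\ge t:V(s,X_s)=g(X_s)\}$ is optimal for the stopper.
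\end{itemize}
\end{thm}

\begin{proof}
(i) By Propositions~\ref{prop:super} and~\ref{prop:subsol}, $U=V$ is a viscosity solution, and it is LSC by Lemma~\ref{lem:G}. Proposition~\ref{prop:U} with $v=V$ gives the feedback rules. With $v=w_*$, it gives $V\le w$ for every viscosity solution $w$.

(ii), (iii) Under (ER), (RPU) or (CV), Proposition~\ref{prop:comp} gives $w^*\le V$ for every viscosity solution $w$. Hence $w=V$. The choice $w=V$ shows that $V$ is continuous. Together with Proposition~\ref{prop:nec}, this proves (ii) and the first claim of (iii).

For the last claim, take $v=V$ in Proposition~\ref{prop:U}. By \eqref{trunc},
\[
\{V=g\}\subseteq O_\eps\subseteq\{V>g-2\eps\Lambda\}.
\]
As $V$ is continuous, $\theta_\eps\to\theta^*$ along every path when $\eps\downarrow0$. By \eqref{epsopt} and dominated convergence, $J(t,x;\alpha,\theta^*)\le V(t,x)$ for every $\alpha$.
\end{proof}

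Condition (RPU) is necessary if uniqueness is to hold also for costs that depend on two copies of the state.

\begin{coro}
Assume \textup{(A)} and \textup{(PU)}. Then \textup{(RPU)} holds if and only if the obstacle problem of the two-point system has a unique viscosity solution for all admissible costs on $\R^{2d}$.
\end{coro}

\begin{proof}
The two-point system inherits (A) and (PU). It also inherits (RPU), since relaxed solutions project to relaxed solutions. So (RPU) implies uniqueness.

Conversely, uniqueness gives (ER) for the two-point system. For $\ell=|x-x'|\wedge1$, the function $\cV^\ell$ vanishes on the diagonal. Hence relaxed solutions on $[t,T]$ that start on the diagonal stay there. A relaxed solution on $[t,s]$ can be continued to $T$ with a constant action, so (RPU) follows.
\end{proof}

\section{Examples}\label{sec:eg}
In the first three examples we assume (A) and verify (RPU). All the conclusions of Theorem~\ref{thm:main} then hold.

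\begin{eg}[Lipschitz and Yamada--Watanabe coefficients]
Suppose that $b$ is locally Lipschitz in $x$, uniformly in $(t,a)$. Suppose that either $\sigma$ has the same property, or its rows satisfy
\[
|\sigma_i(t,x,a)-\sigma_i(t,y,a)|^2\le K_R|x_i-y_i|\quad\text{for }|x|,|y|\le R.
\]
Let $(X,X')$ be a relaxed solution of the two-point system from a point of the diagonal, and let $(\beta,\gamma)$ be the characteristics of $\Delta:=X-X'$. The assumed bounds survive passage to closed convex hulls. So, up to the exit of $(X,X')$ from a ball, $|\beta|\le C|\Delta|$, and either $\operatorname{Tr}\gamma\le C|\Delta|^2$ or $\gamma_{ii}\le C|\Delta_i|$ for all $i$. In the first case, Gronwall's lemma gives $\Delta=0$. In the second, the local time of each $\Delta_i$ at zero vanishes, and Tanaka's formula and Gronwall's lemma give $\Delta=0$, as in \cite{YW}.

In particular, the conclusion of \cite[Theorem 6.1]{BH}, read in the sense of Definition~\ref{defn:visc}, holds under the standing assumptions of that paper, without its hypotheses (6.1) and (6.2).
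\end{eg}

\begin{eg}[Control along the noise]
Let $\sigma=\sigma_0(t,x)$ and $b=b_0(t,x)+\sigma_0(t,x)\eta(t,a)$, with $\eta$ bounded. Assume only that the uncontrolled equation with coefficients $(b_0,\sigma_0)$ has pathwise uniqueness. Let $(B_0,\Sigma_0)$ be its two-point system. A relaxed solution of the controlled two-point system has characteristics $(B_0+\Sigma_0\eta_r,\Sigma_0\Sigma_0^\top)$, where the process $\eta_r$, chosen with minimal norm, is bounded and progressive. On an extension of the probability space, both components therefore solve the uncontrolled equation driven by $W+\int\eta_rdr$. By Girsanov's theorem they coincide.

For instance, by \cite{Ve}, one may take $\sigma_0$ to be the identity and $b_0$ any bounded function that is measurable in $t$ and continuous in $x$.
\end{eg}

\begin{eg}[Generic coefficients]
This example adapts a category argument that is known for uncontrolled equations; see \cite{BMO}. Let $M$ be compact, and let $\mathcal X$ be the Banach space of bounded continuous pairs $(b,\sigma)$ on $Q\times M$. Put
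\[
\Upsilon_j(b,\sigma):=\sup\E\big[1\wedge\sup_r|X_r-X'_r|\big],
\]
where the supremum runs over relaxed solutions of the two-point system, on all intervals, from points $(x,x)$ with $|x|\le j$. By Lemma~\ref{lem:compact}, $\Upsilon_j$ is USC on $\mathcal X$. So the set $\bigcap_j\{\Upsilon_j=0\}$ of pairs that satisfy (RPU) is a $G_\delta$. It is dense, since it contains the pairs that are locally Lipschitz in $x$, uniformly in $(t,a)$.

Thus (RPU) holds on a residual subset of $\mathcal X$. In contrast, the pairs that satisfy some H\"older condition in $x$ form a meagre set. Indeed, each fixed exponent and constant define a closed set with empty interior.
\end{eg}

The last example shows that (A) and (PU) do not imply uniqueness, even for two actions and autonomous continuous coefficients. It combines Pli\'s's example of a relaxation gap \cite{Pl} with a Cantor set construction of the kind used for transport equations in \cite{CL}.

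\begin{eg}[A continuous solution that is not the value]\label{eg:counter}
Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set. Let $\mathfrak c$ be the Cantor function, extended by $0$ to the left and by $1$ to the right. Put
\[
k(y):=A\,\big(\dist(y,\mathcal C)\wedge1\big)^{1/6}.
\]
Since $\sum_n2^n3^{-2n/3}<\infty$, the function $k^{-2}$ is locally integrable. Choose $A$ so large that $\int_0^1dy/k(y)\le T$. Take
\[
d=2,\qquad M=\{-1,1\},\qquad \sigma=0,\qquad b(x,y,a)=(a,\ |x|+k(y)).
\]

\emph{Condition (PU) holds.} Fix a measurable path of actions and an initial point. The first coordinate $x_r$ is then determined and $1$-Lipschitz. Its derivative is $\pm1$ a.e., so it vanishes only on a null set of times. Any solution $y_r$ of the second equation therefore has a positive derivative a.e. Hence it has an absolutely continuous inverse $r(y)$, and
\begin{equation}\label{inverse}
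r'(y)=\frac1{|x_{r(y)}|+k(y)}\quad\text{a.e.}
\end{equation}
The inverses of two solutions satisfy $|r_1'-r_2'|\le k^{-2}|r_1-r_2|$. They coincide by Gronwall's lemma.

\emph{The costs.} Starting from $(x,y)$, use the action $-\operatorname{sgn}x$ for a time $|x|$, and let $(0,\Psi(x,y))$ be the point reached. The uniqueness just proved holds on any horizon. Together with the Arzel\`a--Ascoli theorem, it shows that $\Psi$ is continuous. Also $\Psi(x,y)\ge y$ and $\Psi(0,y)=y$. Let
\[
f=c=0,\qquad g:=1-\mathfrak c\circ\Psi.
\]

\emph{The function $w(t,\cdot):=g$ is a continuous viscosity solution.} It is a supersolution because $w<g$ never holds. For the subsolution property, note that from every point there starts a short $C^1$ curve along which $g$ is constant, and whose initial velocity is a convex combination of $b(\cdot,1)$ and $b(\cdot,-1)$. For $x\ne0$, take the trajectory of the action $-\operatorname{sgn}x$. For $x=0$, take $r\mapsto(0,y+rk(y))$. This curve is at rest if $y\in\mathcal C$, and stays in a gap of $\mathcal C$ otherwise. If $\varphi\in C^{1,2}$ touches $w$ from above, differentiation along the curve gives $\partial_t\varphi+\max_ab\cdot D\varphi\ge0$. Since $H$ is continuous, $w$ is a subsolution by Lemma~\ref{lem:visc}(i).

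\emph{It is not the value.} Start at the origin at time $0$. For every control, \eqref{inverse} gives $T\le\int_0^{y_T}dy/k(y)$, and so $y_T\ge1$. The stopper therefore pays nothing if she waits until $T$. Thus $V(0,0,0)=0$, whereas $w(0,0,0)=1$.
\end{eg}

\appendix
\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:problem}}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:stab}}
We use the argument of \cite{GK}. Let $(\xi^n,\alpha^n)$ be an approximate solution with $\alpha^n\to\alpha$. For each $r$, regularity makes $(b,\sigma)(r,y,a)$ continuous in $a$, locally uniformly in $y$. So $(\xi^n,\alpha)$ is an approximate solution as well.

Take two subsequences $\xi^{n_k}$ and $\xi^{n'_k}$. By Kolmogorov's criterion, the pairs are tight in $\mathbf C^2$, where $\mathbf C:=C([0,T];\R^d)$. A further subsequence therefore converges stably \cite{JM}. This means that there is a probability $\bar\P$ on $\Omega\times\mathbf C^2$, with first marginal $\P$, such that
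\[
\E[\Xi(\cdot,\xi^{n_k},\xi^{n'_k})]\to\int\Xi\,d\bar\P
\]
for every bounded measurable $\Xi$ that is continuous in the two path variables.

Put $N^n:=\xi^n-x_n-\int\beta^ndr$. The processes
\[
W,\quad WW^\top-r\,\mathrm{Id},\quad N^n,\quad N^n(N^n)^\top-\int\varsigma^n(\varsigma^n)^\top dr,\quad N^nW^\top-\int\varsigma^ndr
\]
are martingales, bounded in every $L^p$. Replacing $(\beta^n,\varsigma^n)$ by $1_{[t,T]}(b,\sigma)(r,\xi^n_r,\alpha_r)$, and $x_n$ by $x$, changes them by terms that tend to zero in $L^1$. After this replacement they are functions of $(\omega,\xi^n)$ that are continuous in $\xi^n$. Hence the martingale properties pass to $\bar\P$, with the product filtration and its usual augmentation.

Under $\bar\P$, therefore, $W$ is a Brownian motion. For each path coordinate $\xi$, the martingale
\[
\xi-x-\int_t^{\cdot\vee t} b(r,\xi_r,\alpha_r)dr-\int_t^{\cdot\vee t}\sigma(r,\xi_r,\alpha_r)dW_r
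\]
has zero quadratic variation. By (PU), the two coordinates coincide. As the subsequences were arbitrary, $(\xi^n)$ is Cauchy for uniform convergence in probability. By \eqref{osc}, its limit solves \eqref{SDE}.

For existence, use the Euler scheme in which only the state variable is frozen on each interval. It satisfies \eqref{moments}, and so is an approximate solution by \eqref{osc}. Finally, if $(t_n,x_n)\to(t,x)$, then $(X^{t_n,x_n,\alpha^n},\alpha^n)$ is an approximate solution from $(t,x)$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}
Properties (i) and (ii) hold for the Euler scheme, and pass to its limit.

For (iii), note that shifting commutes with Lebesgue integrals, and with stochastic integrals after time $\theta$ of elementary integrands. Approximate $1_{[t,T]}\sigma(r,X_r,\alpha_r)$ in $L^2$ by elementary integrands. Recall that $\E[\,\cdot\mid\F_\theta](\omega)=\E[(\cdot)^{\theta,\omega}]$. Along a subsequence, the shifted integrands and the shifted integrals therefore converge in $L^2$ for a.e.\ $\omega$. So the shifted process solves the shifted equation, and (PU) identifies it. See \cite{CTT} for a detailed discussion of this property. \qed

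\subsection{Proof of Lemma~\ref{lem:compact}}
Put $A^n:=\int_0^\cdot\vartheta^n_rdr$. The pairs $(Z^n,A^n)$ are tight by Kolmogorov's criterion. Let $(Z,A)$ be a limit in law, and write $A=(A',A'')$ for its vector and matrix parts. By uniform integrability, $N:=Z-z-A'$ and $NN^\top-A''$ are martingales in the filtration of $(Z,A)$.

Let $\mathfrak h(r,y,q):=1_{[t,s]}(r)\sup_aq\cdot(B,\Sigma\Sigma^\top)(r,y,a)$ be the support function of $1_{[t,s]}(r)\Theta(r,y)$. It is continuous in $y$ and locally bounded. For $r_1<r_2$, the functional
\[
\Big(q\cdot(A_{r_2}-A_{r_1})-\int_{r_1}^{r_2}\mathfrak h(r,Z_r,q)\,dr\Big)^+
\]
is therefore continuous in $(Z,A)$. Along the sequence it tends to zero in probability. So it vanishes a.s.\ in the limit, for all rational $q,r_1,r_2$. It follows that $A$ has Lipschitz paths, and that its derivative lies in $1_{[t,s]}(r)\Theta(r,Z_r)$ for a.e.\ $r$. \qed

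\subsection{Proof of Lemma~\ref{lem:visc}}
For a test function $\varphi$, put $\varphi_j(t,x):=j\int_t^{t+1/j}\varphi(r\wedge T,x)dr$, which is of class $C^{1,2}$. Then $\varphi_j$ and its first two space derivatives converge locally uniformly to those of $\varphi$. For every closed ball $\bar B\subset\R^d$, the map $t\mapsto\partial_t\varphi(t,\cdot)$ is Bochner integrable in $C(\bar B)$. Hence
\[
k_j(t):=\sup_{x\in\bar B}|\partial_t\varphi_j-\partial_t\varphi|(t,x)\to0\quad\text{in }L^1(0,T).
\]
Part (iii) follows by localization and passage to the limit in It\^o's formula for $\varphi_j$.

(i) Suppose that $\varphi$ touches $u$ strictly from above at $z$, and that $c\varphi-\B^\ell\varphi\ge\eta>0$ a.e.\ near $z$. For large $j$, the function $\hat\varphi_j:=\varphi_j-\int_0^tk_jdr$ satisfies the same inequality with $\eta/2$, in a fixed neighborhood of $z$. If $\ell=f$ and $H$ is continuous, averaging the inequality in time shows that $\hat\varphi_j:=\varphi_j$ does so as well.

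The functions $u-\hat\varphi_j$ have local maxima at points $z_j\to z$, with values tending to zero, and $u(z_j)\to u(z)$. So the subsolution property already fails for a test function of the smaller class. Supersolutions are treated in the same way. The condition $v<g$ persists at $z_j$, because $v(z_j)\to v(z)$.

(ii) We treat supersolutions; the other case is symmetric. Suppose that $\varphi$ touches $\psi$ strictly from below at $(t_0,x_0)$, with $t_0<T$, and that $c\varphi-\B^\ell\varphi\le-\eta<0$ a.e.\ nearby. For a small closed ball $\bar B$ around $x_0$, put
\[
\mu(t):=\min_{\bar B}(\psi-\varphi)(t,\cdot).
\]
For $t\ge t_0$ close to $t_0$, this function is Lipschitz and nonnegative, and $\mu(t_0)=0$. The minimum is attained at an interior point $x_t$, where $L^a\psi\ge L^a\varphi$ for all $a$.

For a.e.\ $t$, both $\mu$ and the map $t\mapsto(\psi-\varphi)(t,\cdot)\in C(\bar B)$ are differentiable, and
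\[
\mu'(t)=\partial_t(\psi-\varphi)(t,x_t)\le(\B^\ell\psi-\B^\ell\varphi)(t,x_t)\le\bar c\,\mu(t)-\eta.
\]
So $\mu<0$ just after $t_0$, a contradiction. \qed

\end{document}
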